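# A Short Proof of the Vertex Cover Criterion for Observing Networked Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a criterion of Watkins, Nowzari and Pappas for the partially observed discrete-time Susceptible-Infected-Susceptible (SIS) process. The node states are conditionally independent given the observations, for every choice of spreading parameters, exactly when the observed nodes form a vertex cover of the moralized spreading graph. Sufficiency assumes conditional independence at time zero, and follows from one product formula. Necessity assumes that the infection can reach the whole graph, and follows because two independent bits cannot have exactly three possible joint values. We also derive the form of the criterion for an arbitrary initial law. The same product formula yields the exact estimator and predictor.

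## I. Introduction

An epidemic on a network of $n$ nodes has $2^n$ states, which is why much of the control literature works with mean field approximations [2]. Watkins, Nowzari and Pappas [1] identified a setting in which no approximation is needed. Their main structural result [1, Theorem 1] says that the conditional law of the SIS process is always a product law precisely when the observed nodes cover the edges of the moralized spreading graph. Their estimator and controller are built on this result.

The criterion is stated in [1] without proof, and is attributed there to tools from graphical models. We know of no published proof, although we have not consulted the text of the later dissertation [3]. Our point of comparison is therefore the standard graphical route. For sufficiency, one unrolls the process into a space-time Bayesian network, verifies a separation property, and invokes the global Markov property [4]. For necessity, the natural tool is completeness of d-separation [5]. This does not apply directly, because it chooses transition tables freely, whereas a counterexample here must be an SIS process with a prescribed initial law.

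The ideas we use have clear precedents. Reading independence off a factorization is the elementary principle underlying [4]. The closest earlier epidemic result known to us is that of Netrapalli and Sanghavi [6], who obtain the Markov graph of the infection times of an SIR cascade by moralization. The dependence created by observing a common effect is Pearl's "explaining away" [7], and switching off all but a few edges is a standard step in completeness proofs [5].

***Statement of Contributions.*** We prove both directions of the criterion directly from the transition rule, with no space-time graph and no theorem on graphical models (Section III-B). Sufficiency is a one-step induction from conditionally independent initial states. Necessity, when the infection can reach the whole graph, only requires listing possible outcomes. Some hypothesis on the initial law is unavoidable, though [1] states none, and Remark 1 settles every initial law. The induction step also replaces the case-by-case derivation of the estimator and predictor in [1], whose complexity bound needs a correction for out-degrees (Section III-C). The control results then follow in a few lines (Section IV).

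### A. Notation

Random states are written in capitals and their values in lower case. The restriction of a vector $x$ to a set $S$ is $x_S$. The in-neighbors and out-neighbors of node $k$ are $\mathcal N_k^{\rm in}$ and $\mathcal N_k^{\rm out}$, and $d_{\max}$ is the largest in-degree. An outcome is *possible* if it has positive probability. Statements about conditional laws hold almost surely.

## II. Modeling and Problem Statement

We use the model of [1]. Let $G=(V,E)$ be a directed graph on $n$ nodes. Loops have no effect on the process, so we discard them. The state $X_k(t)$ equals $1$ if node $k$ is infected at time $t$, and $0$ otherwise. The parameters $\theta(t)$ consist of healing rates $\delta_k\in[0,1]$ and infection rates $\beta_{jk}\in[0,1]$ for $(j,k)\in E$.

Given all states and parameters through time $t$, with $X(t)=x$, the next state is $y$ with probability $\prod_{k\in V}q_k(y_k\mid x)$. Here

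$$
q_k(1\mid x)=x_k(1-\delta_k)+(1-x_k)\Big(1-\prod_{j\in\mathcal N_k^{\rm in}}(1-\beta_{jk}x_j)\Big), \tag{1}
$$

the rates are those of time $t$, and $q_k(0\mid x)=1-q_k(1\mid x)$. Thus $q_k$ depends on $x$ only through the *family* of $k$,

$$
F_k=\{k\}\cup\mathcal N_k^{\rm in}.
$$

The problem is to decide which nodes must be watched for the states of the others to remain conditionally independent.

## III. Observing the SIS Process

### A. Concepts for Observation and Feedback

Nodes in the observer set $\mathcal O\subseteq V$ are *observed*, and the others are *hidden*. Put

$$
\mathcal H_t=(X_{\mathcal O}(0),\dots,X_{\mathcal O}(t)),\qquad
\Theta_t=(\theta(0),\dots,\theta(t)),\qquad
\mathcal I_t=(\mathcal H_t,\Theta_t),
$$

with $\Theta_{-1}$ empty. The controller chooses $\theta(t)$ from $(\mathcal H_t,\Theta_{t-1})$, possibly using fresh independent randomness. A *parameter sequence* means any sequence chosen in this way, including a deterministic one. Such a choice reveals nothing new about the state, so $X(t)$ has the same law given $\mathcal I_t$ as given $(\mathcal H_t,\Theta_{t-1})$.

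The estimates and predictions are

$$
\hat x_k(t|t)=\Pr(X_k(t)=1\mid\mathcal H_t,\Theta_{t-1}),\qquad
\hat x_k(t+1|t)=\Pr(X_k(t+1)=1\mid\mathcal I_t).
$$

We study the following property.

**(CI)** For every parameter sequence and every $t\ge0$, the variables $\{X_k(t)\}_{k\in V}$ are mutually independent given $(\mathcal H_t,\Theta_{t-1})$.

Two conditions on the initial law will appear.

**(A1)** The variables $\{X_k(0)\}_{k\in V}$ are mutually independent given $\mathcal H_0$.

**(A2)** In some possible initial state, every node is infected or is reachable by a directed path from an infected node.

Condition (A1) is just the case $t=0$ of (CI). Condition (A2) excludes degenerate cases such as the all-healthy start, where (CI) holds for every observer set. Both conditions hold if the nodes are initially infected independently with positive probabilities. They also hold for a single known seed in a strongly connected graph.

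### B. Characterizing the Observer Sets

**Definition 1 (Moralized Spreading Graph [1]).** The undirected graph $\operatorname{mor}(G)$ on $V$ joins two distinct nodes if one is an in-neighbor of the other, or if they have a common out-neighbor.

Equivalently, two distinct nodes are joined when they lie in a common family. A vertex cover is a set of nodes meeting every edge, so

$$
\mathcal O\text{ is a vertex cover of }\operatorname{mor}(G)
\iff
\text{no family contains two hidden nodes.} \tag{2}
$$

**Theorem 1 (Vertex Cover Criterion).** *Under (A1) and (A2), property (CI) holds if and only if $\mathcal O$ is a vertex cover of $\operatorname{mor}(G)$. Sufficiency of the cover condition uses only (A1), and necessity uses only (A2).*

***Proof of Sufficiency.*** We use induction on $t$, starting from (A1). Suppose that independence holds at time $t$, and let $\pi_k$ be the law of $X_k(t)$ given $\mathcal I_t$. Then

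$$
\Pr\big(X(t)=x,\ X(t+1)=y\mid\mathcal I_t\big)=\prod_{k\in V}\pi_k(x_k)\,q_k(y_k\mid x). \tag{3}
$$

To condition on the next observation, fix $x_{\mathcal O}$ and $y_{\mathcal O}$ at their observed values and normalize. The $k$th factor involves only nodes of $F_k$, so by (2) it depends on at most one hidden pair $(x_i,y_i)$. The conditional mass function is therefore a product of functions of the separate pairs.

Hence the hidden pairs $(X_i(t),X_i(t+1))$ are mutually independent given $(\mathcal H_{t+1},\Theta_t)$, and so are their second coordinates. The observed states are constants under this conditioning, which completes the induction. ∎

***Proof of Necessity.*** Suppose that a family $F_k$ contains distinct hidden nodes $i$ and $j$. If $k$ is itself hidden, choose $j=k$.

Set all rates to $1/2$ at times $0,\dots,n-1$. By (A2), it is possible that every node is infected at time $n-1$, since the infection may advance along all available edges at each step while no node heals. Fix a value $h$ of $\mathcal H_{n-1}$ compatible with this outcome. From the all-infected state, every next state is possible. So, given

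$$
A=\{\mathcal H_{n-1}=h,\ X_{\mathcal O}(n)=0\},
$$

all four values of $(X_i(n),X_j(n))$ are possible.

At time $n$, set $\beta=1$ on the edges from $\{i,j\}$ into $k$, and set all other infection and healing rates to $0$. This step replaces $X_k$ by $\max(X_i,X_j,X_k)$ and changes nothing else.

- If $k=j$, the observed nodes stay healthy. Given $A$ and this observation, the possible values of $(X_i(n+1),X_j(n+1))$ are $00$, $01$ and $11$.
- If $k$ is observed, it is possible that $k$ becomes infected while the other observed nodes stay healthy. Given $A$ and this observation, the possible values are $01$, $10$ and $11$.

In either case, given one possible value of $\mathcal H_{n+1}$, the pair has exactly three possible values. The support of two independent bits is a Cartesian product, and so has one, two or four points. Since $\Theta_n$ is deterministic, (CI) fails. ∎

The proof of the criterion is complete. The next two remarks describe its scope.

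**Remark 1 (Arbitrary Initial Laws).** For a possible value $h$ of $\mathcal H_0$, let $S_h$ be the set of nodes that are possibly infected at time $0$ given $h$. Let $R_h$ consist of $S_h$ and all nodes reachable from it, and let $G[R_h]$ be the induced subgraph. *For any initial law, (CI) holds if and only if (A1) holds and $\mathcal O\cap R_h$ is a vertex cover of $\operatorname{mor}(G[R_h])$ for every possible $h$.*

Indeed, (A1) is part of (CI), so assume it and condition on $\mathcal H_0=h$. Nodes outside $R_h$ stay healthy forever, the rates involving them have no effect, and the remaining nodes form an SIS process on $G[R_h]$. This process satisfies (A1). It also satisfies (A2), because independence makes it possible for all of $S_h$ to be infected at once. Now apply Theorem 1 for each $h$. •

**Remark 2 (Fixed Times and Interior Rates).** If every initial state is possible, the first $n$ steps of the necessity proof can be skipped, and dependence appears at time $1$. Setting all later rates to $0$ preserves it. For such initial laws satisfying (A1), the criterion therefore holds for each fixed $t\ge1$ separately.

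The failure at time $n+1$ also does not need the extreme rates $0$ and $1$. Let $p_{ab}$ be the probability that the history used in the proof occurs and $(X_i(n+1),X_j(n+1))=(a,b)$. Conditional independence forces $p_{00}p_{11}-p_{01}p_{10}=0$. This expression is a polynomial in the deterministic rates $\theta(0),\dots,\theta(n)$. It is nonzero at our choice, where exactly one $p_{ab}$ vanishes, and hence is nonzero for Lebesgue-almost every choice. This is the polynomial argument used in [5]. •

### C. Inference and Prediction from the Product Formula

We next recover the recursions of [1, Theorem 2]. Fix $t$ and abbreviate $\hat x_k=\hat x_k(t|t)$, so that $\pi_k(1)=\hat x_k$ and $\pi_k(0)=1-\hat x_k$. For $a\in\{0,1\}$, let $x^a$ be the state that agrees with $X(t)$ on $\mathcal O$ and equals $a$ at every hidden node.

**Theorem 2 (Exact Recursions).** *Assume (A1), and let $\mathcal O$ be a vertex cover of $\operatorname{mor}(G)$. For every node $k$,*

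$$
\hat x_k(t+1|t)=\hat x_k(1-\delta_k)+(1-\hat x_k)\Big(1-\prod_{j\in\mathcal N_k^{\rm in}}(1-\beta_{jk}\hat x_j)\Big). \tag{4}
$$

*For observed $i$, we have $\hat x_i(t+1|t+1)=X_i(t+1)$. For hidden $i$,*

$$
\hat x_i(t+1|t+1)=\frac{\sum_a W_i(a)\,q_i(1\mid x^a)}{\sum_a W_i(a)},
\qquad
W_i(a)=\pi_i(a)\prod_{k\in\mathcal N_i^{\rm out}}q_k\big(X_k(t+1)\mid x^a\big). \tag{5}
$$

*These formulas use only the estimates and rates of time $t$ and the new observation. A prediction takes $O(1+d_{\max})$ arithmetic operations, and the estimate of node $i$ takes $O\big((1+|\mathcal N_i^{\rm out}|)(1+d_{\max})\big)$. All estimates and predictions together take $O(n+|E|)$ operations per step.*

***Proof.*** Expression (1) is affine in each coordinate, and the coordinates of $X(t)$ are independent given $\mathcal I_t$. Taking its conditional expectation gives (4). The claim for observed nodes is immediate.

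A hidden node $i$ lies in its own family and in those of its out-neighbors. By (2), all other members of these families are observed. The factors of (3) involving $(x_i,y_i)=(a,b)$ therefore multiply to $W_i(a)\,q_i(b\mid x^a)$. Normalizing and summing over $a$ gives (5). The denominator is almost surely positive, being a factor of the conditional probability of the new observation.

Evaluating $q_k$, or (4), takes $O(1+|\mathcal N_k^{\rm in}|)$ operations. By (2), each $q_k$ enters the update of at most one hidden node. The operation counts follow. ∎

Formula (5) has the form of the single-chain forward step for coupled hidden Markov models [8]. Here the neighboring chains that it requires are actually observed.

**Remark 3 (The Role of Out-Neighbors).** Theorem 2 gives the per-node bound $O(d_{\max}^2)$ of [1] whenever $d_{\max}\ge1$ also bounds the out-degrees, as it does for undirected graphs. No per-node bound in terms of in-degree alone is valid.

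To see this, take a hidden hub, initially infected with probability $1/2$, that points to $m$ healthy observed leaves. Let $\delta=0$ and $\beta=1/2$. The estimate of the hub at time $1$ is $1/(2^m+1)$ if no leaf is infected, and $1$ otherwise. In the worst case all $m$ leaves must be read, although $d_{\max}=1$. The example also shows that the new evidence about a hidden node comes from its out-neighbors, where the text of [1] names its in-neighbors. •

## IV. Consequences for Rolling Horizon Control

For $r\in(0,1)$, the controller of [1] minimizes a cost of the current rates subject to

$$
\sum_{k\in V}\hat x_k(t+1|t)\le r\sum_{k\in V}\hat x_k(t|t). \tag{6}
$$

Its convexity and convergence properties [1, Theorems 3 and 4] follow from (4), using the change of variables introduced there.

**Corollary 1 (Convexity and Decay).** *Assume (A1), let $\mathcal O$ be a vertex cover of $\operatorname{mor}(G)$, and fix $w>d_{\max}$. In the variables $1-\delta_k$ and $\gamma_{jk}=(1-\beta_{jk})^w$, the rates satisfying (6) form a nonempty convex set. The control problem is thus convex whenever its cost is convex in these variables. Any controller that enforces (6) at every step satisfies*

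$$
\mathbb E\sum_{k}X_k(t)\le r^t\,\mathbb E\sum_kX_k(0).
$$

***Proof.*** The change of variables is a bijection of the unit cube, and the choice $\delta=1$, $\beta=0$ is feasible. Since

$$
1-\beta_{jk}\hat x_j=(1-\hat x_j)+\hat x_j\gamma_{jk}^{1/w},
$$

the product in (4) is a nonnegative combination of monomials $\prod_{j\in S}\gamma_{jk}^{1/w}$ with $|S|<w$. Each nonconstant monomial is a geometric mean raised to the power $|S|/w<1$, and so is concave. The left side of (6) is therefore convex. Taking expectations in (6) and iterating gives the decay bound. ∎

## V. Summary and Future Work

The vertex cover condition says that no local transition rule involves two hidden nodes. When it holds, (3) carries conditional independence from each time to the next and supplies the exact filter. When it fails and the infection can reach the whole graph, a suitable choice of rates leaves two hidden bits with three possible joint values.

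The sufficiency proof uses only that nodes update independently from the states of their families, so it applies to any finite-state model of that form. The necessity proof uses the SIS rule. It would be useful to know for which other compartmental models the same observer sets are necessary.

## References

[1] N. J. Watkins, C. Nowzari, and G. J. Pappas, "Inference, prediction and control of networked epidemics," arXiv:1703.07409, 2017.

[2] C. Nowzari, V. M. Preciado, and G. J. Pappas, "Analysis and control of epidemics: A survey of spreading processes on complex networks," *IEEE Control Systems*, vol. 36, no. 1, pp. 26–46, 2016.

[3] N. J. Watkins, *Control Methods for Recurrent Epidemic Processes*. Ph.D. dissertation, University of Pennsylvania.

[4] S. L. Lauritzen, A. P. Dawid, B. N. Larsen, and H.-G. Leimer, "Independence properties of directed Markov fields," *Networks*, vol. 20, 1990.

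[5] C. Meek, "Strong completeness and faithfulness in Bayesian networks," in *Uncertainty in Artificial Intelligence*, 1995; arXiv:1302.4973.

[6] P. Netrapalli and S. Sanghavi, "Finding the graph of epidemic cascades," arXiv:1202.1779, 2012.

[7] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[8] P. Touloupou, B. Finkenstädt, and S. E. F. Spencer, "Scalable Bayesian inference for coupled hidden Markov and semi-Markov models," *Journal of Computational and Graphical Statistics*, vol. 29, no. 2, 2020.
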